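# Topological Limits of Differentiable Landmark Compression for ALT

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how good a memory-limited A* heuristic can be when it must depend continuously on the edge weights. Our setting is the Architecturally Admissible Compressor (AAC) of Le and Ngo, which compresses $K$ landmark distances into $m<K$ labels per vertex. We measure mean heuristic value under uniform all-pairs queries, for deterministic layers and worst-case weights. No bound needs a complexity assumption.

AAC's row-stochastic relaxation contains a discrete optimum. We prove that no layer in this class with continuous heuristic values has a positive approximation ratio, even for $m=K-1$ and a farthest-point pool.

We then allow arbitrary continuous admissible labels, compared in any norm. On the complete graph with $n$ vertices and $n-m$ positive and even, the optimal ratio against a *single* landmark is exactly $2m/(n+m)$. Fixing $m$ landmarks in advance attains it. If only the heuristic values are continuous and labels are compared in the maximum norm, the ratio is $O(m/\sqrt n)$.

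Finally, we determine the optimal ratio of continuous fractional selection, before rounding, for every $m<K$. It equals $1-(1-m/K)^{K/m}$ when $m$ divides $K$, and tends to $1-1/e$ as $K/m$ grows.

## 1 Introduction

A* returns shortest paths when its heuristic is admissible, that is, when it never exceeds the true distance. ALT obtains such a heuristic from stored distances to a few landmarks (Goldberg and Harrelson, 2005). Memory limits the number of labels per vertex. Choosing landmarks to maximize the mean heuristic value is a monotone submodular problem (Rayner et al., 2013).

Le and Ngo (2026) turn this choice into a layer that can be trained together with a model of the edge costs. They give two admissible relaxations.

- The *row-stochastic* relaxation stores $m$ convex combinations of landmark distances. Its optimum equals the discrete optimum, but they give no guarantee for training it.
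- The *fractional* relaxation averages the heuristics of random landmark subsets. Their entropic continuous greedy layer approaches ratio $1-1/e$. The averaged heuristic reads the entire pool, so deployment requires a rounding step.

It is natural to ask for one layer with the advantages of both. It would store $m$ labels, vary continuously with the edge weights, and carry an approximation guarantee. Known lower bounds do not exclude such a layer. The hardness theorem of Le and Ngo excludes only ratios above $1-1/e$. It assumes P$\ne$NP, and it uses a supplied pool and query distribution.

**Continuity as a constraint.** We show that no such layer achieves a constant ratio with few labels. We allow unlimited computation and arbitrarily large derivatives. The obstruction is that edge weights determine a configuration of points only up to reflection or rotation. A continuous layer cannot resolve this ambiguity on every input, and on some input it assigns nearly equal labels to distant vertices. The hard instances are easy for discrete selection. Our contributions are:

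**(C1) Collapse of the row-stochastic class.** For every $m<K$, we construct a graph with a farthest-point pool on which every row layer with continuous heuristic values fails. For some weights, its heuristic is zero between all vertices outside the pool. One pool landmark recovers a quarter of their mean distance (Theorem 2). The threshold is sharp, since $m=K$ is lossless.

**(C2) Limits for nonlinear labels.** Consider any continuous admissible embedding into an $m$-dimensional normed space. On the complete graph, with $n-m$ positive and even, the best ratio against one landmark is exactly $2m/(n+m)$ (Theorem 3). For some weights, A* expands at least $(n-m)^3/(4n^2)$ vertices on average, while one landmark lets it expand only the source (Corollary 4). For the maximum norm, we prove an $O(m/\sqrt n)$ bound even when the labels may jump, provided the heuristic values do not (Theorem 5). Both ratio bounds extend to 8-connected grids with free edge weights, with the side length in place of $n$.

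**(C3) The exact limit of the fractional class.** We determine the optimal ratio of continuous fractional layers before rounding (Theorem 6). The upper bound holds with farthest-point pools and uniform queries. At $K=4m$, the optimal ratio is $175/256\approx0.684$, compared with the limiting guarantee $1-1/e\approx0.632$ of Le and Ngo.

## 2 Background and notation

### 2.1 Graphs, landmarks, and search

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices. The graph is fixed, and its weights $w\in\mathbb R_{>0}^E$ vary. Write $d=d_w$ for shortest-path distance. ALT on a landmark set $S$ is
$$h_S(u,t)=\max_{l\in S}|d(l,u)-d(l,t)|,\qquad h_\emptyset=0 .$$
Unless we specify another distribution, the query $(u,t)$ is uniform on $V\times V$. The objective is $F(h)=\mathbb E\,h(u,t)$, and we abbreviate $F(S)=F(h_S)$.

Farthest-point sampling (FPS) first selects a vertex farthest from an arbitrary start vertex. It then repeatedly adds a vertex farthest from those already selected. A *first FPS landmark* is any vertex that this rule can select first. As in Le and Ngo (2026), A* breaks ties toward the larger path cost $g$.

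An *$N$-block graph* has a partition of $V$ into $N$ connected sets of equal size, every two of which are joined by an edge. The complete graph on $N$ vertices is one example. The $N\times N$ 8-connected grid is another (Lemma 8).

### 2.2 Layers and continuity

**Definition 1 (Layers).** A layer is a deterministic function of $w$ of one of the following types. The first two use a fixed pool $L=\{l_1,\dots,l_K\}$.

- (a) A *row layer* returns $A\in\mathbb R^{m\times K}$ whose rows have $\ell_1$ norm at most one. Its heuristic is $h_A(u,t)=\max_i|\sum_kA_{ik}(d(l_k,u)-d(l_k,t))|$.
- (b) A *fractional layer* returns $x\in[0,1]^K$ with $\sum_kx_k\le m$. Its heuristic is $h_x=\mathbb E\,h_S$, where $S$ contains each $l_k$ independently with probability $x_k$.
- (c) An *embedding layer* returns labels $y:V\to\mathbb R^m$. Its heuristic is $h(u,t)=\|y(u)-y(t)\|$ for a fixed norm. We require $h\le d$ for every $w$.

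A layer is *continuous* if its output $A$, $x$, or $y$ is continuous in $w$. It is *value-continuous* if each $h(u,t)$ is continuous in $w$.

Row layers include all row-stochastic matrices. The embedding format covers ALT, row layers, FastMap (Cohen et al., 2018), and Euclidean heuristics (Rayner et al., 2011).

Every layer that is differentiable everywhere is continuous. So is a network with continuous activations, or a fixed number of continuous update steps from a continuous initialization. Value-continuity is weaker. It allows the labels to change sign, change order, or jump in any other way that the heuristic does not register.

### 2.3 Topological tools

We use Brouwer's fixed-point theorem and two results that appear in Matoušek (2003).

**Dold's theorem** (Dold, 1983). Let $p$ be prime, and let $\mathbb Z_p$ act on a $(D-1)$-connected space $X$. Let $W$ be a real representation of $\mathbb Z_p$ of dimension at most $D$, with no nonzero fixed vector. Then every continuous equivariant map $X\to W$ has a zero. The case of odd maps $S^D\to\mathbb R^D$ is the Borsuk–Ulam theorem.

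**Gale's lemma** (Gale, 1956). For $m,q\ge1$, there are $2q+m$ points on $S^m$ such that every open hemisphere contains at least $q$ of them.

## 3 Limits of continuous layers

We treat row layers first, then arbitrary embeddings, and then fractional selection. Appendix A contains complete proofs.

### 3.1 Row-stochastic relaxation

The best row-stochastic matrix is as good as the best $m$ landmarks (Le and Ngo, 2026). A value-continuous layer cannot secure any fixed fraction of that value.

**Theorem 2 (Collapse of row layers).** Let $1\le m<K$, and let $R\ge30m^4$ be even. There is a graph on $L\cup U$, with $|L|=K$ and $|U|=KR$, such that every value-continuous row layer has weights with the following properties.

- (a) *Collapse.* We have $h_A(u,t)=0$ for all $u,t\in U$.
- (b) *Easy instance.* FPS selects exactly $L$ in its first $K$ steps, from any start. Under uniform queries on $U\times U$, some $l\in L$ has mean bound at least one quarter of the mean distance.
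- (c) *Ratio.* Under uniform all-pairs queries, $F(h_A)\le(50K/R)\max_{l\in L}F(\{l\})$.

*Proof sketch.* We place $U$ in the plane so that each landmark distance is an affine function of position. A sphere of dimension $2K-1$ parameterizes the instances, and a rotation leaves all weights unchanged. The compressed heuristic is the support function of a symmetric polygon with at most $2m$ vertices. Dold's theorem makes $m$ of its sampled Fourier coefficients vanish simultaneously. This is possible only if the polygon is a point. Appendix A.2 gives the details. $\square$

Since $R$ is arbitrary, the worst-case ratio is zero for every $m<K$. At $m=K$, the constant identity matrix is lossless.

The theorem also covers $m$ forward and backward rows on the corresponding symmetric digraph. Taking the larger of the directed heuristic's values at $(u,t)$ and $(t,u)$ gives $h_A$ for the stacked matrix.

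### 3.2 Arbitrary continuous labels

A nonlinear architecture might avoid this collapse. We next remove the pool and allow any admissible labels.

**Theorem 3 (Optimal continuous embedding).**

- (a) *Limit.* Let $G$ be an $N$-block graph, and let $N-m$ be positive and even. For every continuous embedding layer and every $\delta>0$, there are weights such that every first FPS landmark $l$ satisfies
$$F(h)\le\Big(\frac{2m}{N+m}+\delta\Big)F(\{l\}),\qquad F(\{l\})\ge(1-\delta)\,F(d).$$
- (b) *Attainment.* On every connected weighted graph with $n$ vertices, every set $S$ of $m\ge1$ vertices satisfies
$$F(S)\ge\frac{2m}{n+m}\max_{l\in V}F(\{l\}).$$

On the complete graph, with $n-m$ positive and even, the optimal ratio of a continuous embedding layer against the best single landmark is therefore exactly $2m/(n+m)$.

*Proof sketch.* We place the blocks in $[-1,1]$, with at least $(N-m)/2$ at each endpoint. Gale's lemma gives an $m$-sphere of such placements. Antipodal placements are mirror images and have the same weights. The Borsuk–Ulam theorem then gives a placement in which the two endpoint clusters have the same average label. Admissibility makes the heuristic small on almost all pairs. Part (b) follows by counting level sets. Appendix A.3 gives both proofs. $\square$

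For the other parity, we append a zero coordinate and apply (a) with $m+1$, provided $m\le N-3$.

An optimal continuous layer thus ignores the weights when it chooses its landmarks. A constant ratio requires $\Omega(n)$ labels on complete graphs and $\Omega(\sqrt n)$ labels on 8-connected grids. The loss also affects search.

**Corollary 4 (Search effort).** On the complete graph, let $n-m$ be positive and even. For every continuous embedding layer, there are weights on which A* expands at least $(n-m)^3/(4n^2)$ vertices on average. On the same weights, A* with a first FPS landmark expands only the source before it removes the target.

### 3.3 Discontinuous labels with continuous values

Theorem 3 exploits the sign of a coordinate, which the heuristic does not see. A layer could flip that sign and still have a continuous loss. For the maximum norm used by ALT, this freedom does not restore a constant ratio with few labels.

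**Theorem 5 (Value-continuous embeddings).** Let $G$ be an $N$-block graph, and let $1\le m\le\sqrt N/75$. For every value-continuous embedding layer that uses the maximum norm, there are weights such that every first FPS landmark $l$ satisfies
$$F(h)\le\frac{75m}{\sqrt N}\,F(\{l\}).$$

*Proof sketch.* We distribute almost all blocks among $p\approx\sqrt N$ equally spaced points of a circle. A symmetry argument gives weights for which the heuristic on these points is nearly invariant under rotation. The argument needs only $O(mp)$ constraints, because the possible heuristics form a set of that dimension. Finally, an invariant heuristic with $m$ coordinates has diameter at most $m$ times its value on adjacent points. Appendix A.4 gives the proof. $\square$

This theorem covers every rule that deploys $m$ admissible labels in ALT form. If its ratio exceeds the bound, its deployed heuristic must be discontinuous in the weights.

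### 3.4 Fractional relaxation

The mixture $h_x$ escapes these bounds because it can read all $K$ labels. It has a different limit.

For $1\le m<K$, let $s=\lfloor K/m\rfloor$. Choose $s_1,\dots,s_m\in\{s,s+1\}$ with sum $K$. Let $\beta\in(0,1)$ be the unique solution of
$$\sum_{j=1}^m s_j\big(1-\beta^{1/s_j}\big)=m,\tag{1}$$
and put $\rho(m,K)=1-\beta$. This constant was introduced for maximum coverage by Filmus, Schwartz, and Smal (2024).

If $m$ divides $K$, then $\rho=1-(1-m/K)^{K/m}$. In general, $\beta$ lies between $(1-1/s)^s$ and $(1-1/(s+1))^{s+1}$. Hence $\rho\to1-1/e$ as $K/m\to\infty$. Write $\mathrm{OPT}=\max\{F(S):S\subseteq L,\ |S|=m\}$.

**Theorem 6 (Optimal continuous fractional selection).** Let $1\le m<K$ and $\delta>0$.

- (a) *Limit.* There are a graph and a pool $L$ of size $K$ with the following property. Every continuous fractional layer has weights for which $L$ is the FPS pool and $F(h_x)\le(\rho(m,K)+\delta)\,\mathrm{OPT}$.
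- (b) *Attainment.* For every graph and every pool of size $K$, some continuous fractional layer satisfies $F(h_x)\ge(\rho(m,K)-\delta)\,\mathrm{OPT}$ for all weights.

*Proof sketch.* We divide the pool into $m$ groups and let an adversary choose the usefulness of each landmark. At a Brouwer fixed point, the layer assigns low probability to every useful landmark. Part (b) regularizes the linear program of Filmus et al. and applies their affine rescaling. Appendix A.5 gives the details. $\square$

**Interpreting the bound.** Entropic continuous greedy, run on $F$ with a fixed step count and temperature, is a continuous fractional layer (Appendix A.5). No choice of these parameters can therefore raise its fractional guarantee above $\rho(m,K)$.

The primary experiments of Le and Ngo use $K=4m$ on symmetric graphs, where $\rho=175/256$. Their main contextual setting uses $K=2m$, where $\rho=3/4$. The limit also holds at $m=1$, where a scan of the pool solves the discrete problem.

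## 4 Related work

**Admissible heuristics.** Rayner et al. (2013) introduced the selection objective. Le and Ngo (2026) introduced the two relaxations and proved conditional hardness beyond $1-1/e$. Eden, Indyk, and Xu (2022) construct graphs on which every low-dimensional norm heuristic makes A* slow. Their bounds concern what a small representation can express. Our instances have a good one-dimensional representation, and the bounds concern choosing it continuously.

**Topological obstructions.** The closest result in spirit is that of Meulemans, Verbeek, and Wulms (2019). They show that no continuous stateless algorithm achieves a bounded ratio for the principal direction, the oriented bounding box, or the thinnest strip of planar points. Dym, Lawrence, and Siegel (2024) rule out continuous canonicalization of point clouds under rotations. Landweber, Lazar, and Patel (2016) apply the Borsuk–Ulam theorem to a fixed dimension-reducing map. These results do not bound the mean value of a data-dependent embedding that may use many more dimensions than the benchmark.

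We borrow three devices. The use of Gale's lemma follows Bárány's (1978) proof of the Kneser conjecture. The configuration space in Theorem 5 comes from necklace splitting (Alon, 1987). Lemma 9 uses a classical Fejér-kernel bound for power sums, of the kind due to Cassels (1956).

**Submodular selection.** Filmus et al. (2024) obtain $\rho(m,K)$ as an approximation factor, an integrality gap, and a symmetry gap in the sense of Vondrák (2013). The constant, the group sizes, and the rescaling in Theorem 6 are theirs. Our addition is that continuity alone imposes this limit on ALT instances, even for layers that treat the landmarks asymmetrically and have unlimited time. The fixed-point map is that of Nash (1951).

## 5 Discussion

The results give a reason for the separation between training and deployment in AAC. Its fractional heuristic is continuous and has a constant guarantee, but it reads the whole pool. Its rounded heuristic reads $m$ labels and keeps the guarantee, but it jumps. Theorem 2 shows that no row layer has all three properties, and Theorem 5 extends this to nonlinear labels when $m=o(\sqrt N)$.

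### 5.1 Limitations

- *Worst-case scope.* The hard weights depend on the layer and may be rare. For a randomized layer, the bounds hold separately for each seed that gives a continuous map. We report no experiments.
- *Discontinuous methods.* A map can be differentiable almost everywhere and still jump. Our bounds do not apply to hard argmax deployment or to pipage rounding. They do not explain the measured deficit of straight-through training.
- *Graphs.* The constructions use large complete minors. They do not cover planar graphs, or grids whose edge weights are averages of cell costs.
- *Decoders.* Theorem 5 needs the maximum norm. Heuristics that store different pivots at different vertices fall outside Definition 1.

### 5.2 Future directions

We do not determine the optimal ratio for value-continuous embeddings. On complete graphs, it lies between $2m/(n+m)$ and $75m/\sqrt n$. It is also open whether a continuous layer with a constant number of labels can compete with one landmark on planar graphs.

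## 6 Conclusion

We determined the optimal worst-case ratios of three classes of deterministic continuous layers for ALT. Row layers have ratio zero whenever they compress. On complete graphs with $n-m$ positive and even, embedding layers have ratio $2m/(n+m)$ against one landmark. Fractional layers have ratio $\rho(m,K)$ before rounding. Of the two relaxations in AAC, only the fractional one admits a continuous layer with a guarantee, and its factor $1-1/e$ is optimal for large pools.

## A Extended proofs

### A.1 Realizing the instances

**Lemma 7 (Pool graphs).** Let $K\ge2$. Join every two vertices of a nonempty set $U$, and join each $l_k$ to every vertex of $U$. Given $z_k:U\to[-1,1]$, set $w(l_k,u)=4+z_k(u)$. Suppose the weights within $U$ are positive and satisfy
$$\max_k|z_k(u)-z_k(v)|\le w(u,v)\le2 .$$
Then $d(l_k,u)=4+z_k(u)$, all distances are at most $10$, and FPS selects $L$ in its first $K$ steps from any start.

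*Proof.* Consider the function equal to $0$ at $l_k$, to $6$ at the other landmarks, and to $4+z_k$ on $U$. Along each edge, it changes by at most the edge weight. Hence $d(l_k,u)=4+z_k(u)\in[3,5]$, and distinct landmarks have distance in $[6,10]$. Distances within $U$ are at most $2$.

The farthest vertex from any start is therefore a landmark. At each later step, the unselected landmarks are at distance at least $6$ from the selected set, and $U$ is within distance $5$. $\square$

**Lemma 8 (Block graphs).**

- (a) In an $N$-block graph, give each block a position in $\mathbb C$. Write $\xi_u$ for the position of the block containing $u$. For $\eta>0$, the weights $w(u,v)=|\xi_u-\xi_v|+\eta/n$ satisfy
$$|\xi_u-\xi_t|\le d(u,t)\le|\xi_u-\xi_t|+\eta .\tag{2}$$
- (b) The $N\times N$ 8-connected grid is an $N$-block graph.

*Proof.* (a) The lower bound is the triangle inequality. For the upper bound, take a simple path inside the blocks of $u$ and $t$ that changes block at most once.

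(b) For $i\in\mathbb Z_{2N}$, let $r(i)\in\{0,\dots,N-1\}$ be the number congruent to $i$ or to $-1-i$. Consecutive residues have values that differ by at most one. For $0\le j<N$, let block $j$ contain the cell in row $r(2j+c)$ of each column $c$. Each block is then a path with $N$ cells.

In a fixed column, the residues $2j+c$ run through one parity class. Since $i$ and $-1-i$ have opposite parity, the blocks partition that column.

For $j\ne j'$, choose the column $c\equiv-j-j'\pmod N$. Then $2j'+c\equiv-(2j+c)\pmod{2N}$, so $r(2j'+c)=r(2j+c-1)$. The two blocks are therefore adjacent in this column. $\square$

### A.2 Collapse of row layers (Theorem 2)

**Lemma 9 (Detecting a polygon).** Let $\nu(z)=\max_{i\le m}|\operatorname{Re}(\bar c_iz)|$, where $c_1,\dots,c_m\in\mathbb C$ are not all zero. Let $R\ge30m^4$. There are $r\in\{1,\dots,m\}$ and $\gamma\in\mathbb C$ such that, for every real $\alpha$,
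$$\Big|\frac1R\sum_{j=0}^{R-1}\nu(e^{i\alpha_j})\,e^{2ir\alpha_j}-\gamma\Big|<|\gamma|,\qquad\alpha_j=\alpha+\frac{2\pi j}R .$$

*Proof.* The function $\nu$ is the support function of $\operatorname{conv}\{\pm c_i\}$. A centrally symmetric polygon with at most $2m$ vertices is a Minkowski sum of at most $m$ segments. Hence
$$\nu(e^{i\theta})=\sum_{j=1}^m\mu_j|\cos(\theta-\theta_j)|,\qquad\mu_j\ge0,\qquad\mu:=\sum_j\mu_j>0 .$$

Put $\sigma_r=\sum_j\mu_je^{2ir\theta_j}$. The Fejér kernel of order $m$ is nonnegative and equals $m+1$ at zero. Expanding the squares and keeping the diagonal terms gives
$$\sum_{|r|\le m}\Big(1-\frac{|r|}{m+1}\Big)|\sigma_r|^2\ge(m+1)\sum_j\mu_j^2\ge\frac{m+1}m\,\mu^2 .$$
The term $r=0$ equals $\mu^2$, and the other coefficients sum to $m$. Some $r\in\{1,\dots,m\}$ therefore has $|\sigma_r|\ge\mu/m$.

Let $\gamma$ be the mean of $\nu(e^{i\theta})e^{2ir\theta}$ over the circle. The Fourier series of $|\cos\theta|$ gives
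$$|\gamma|=\frac{2|\sigma_r|}{\pi(4r^2-1)}\ge\frac\mu{2\pi m^3}.$$
The integrand is $3m\mu$-Lipschitz. Its average at $R$ equally spaced points thus differs from $\gamma$ by at most $3\pi m\mu/(2R)$. This is less than $|\gamma|$ because $R>3\pi^2m^4$. $\square$

*Proof of Theorem 2.*

*The instances.* Let $\Sigma=\{a\in\mathbb C^K:\max_k|a_k|=1\}$, which is homeomorphic to $S^{2K-1}$. Let $U=\{1,\dots,K\}\times\mathbb Z_R$. For $a\in\Sigma$, place vertex $(k,j)$ at $\xi_{k,j}=a_ke^{2\pi ij/R}$. Apply Lemma 7 with
$$z_k(u)=\operatorname{Re}(\bar a_k\xi_u),\qquad w(u,v)=\max\{|\xi_u-\xi_v|,\,1/K\}.$$
The resulting weights $w_a$ are continuous in $a$. They satisfy $w_{\zeta a}=w_a$ whenever $|\zeta|=1$.

*Part (a).* Let $h^a$ be the layer's heuristic at $w_a$. For $r=1,\dots,m$, define
$$T_r(a)=\frac1R\sum_{k,j}h^a\big((k,j),(k,j+R/2)\big)\,\xi_{k,j}^{2r}.$$
Value-continuity makes $T_r$ continuous, and $T_r(\zeta a)=\zeta^{2r}T_r(a)$. Restrict $\zeta$ to the $p$-th roots of unity for a prime $p>2m$. The resulting action on $\mathbb C^m$ has no nonzero fixed vector. Since $2m\le2K-1$, Dold's theorem gives $a\in\Sigma$ with $T_1(a)=\dots=T_m(a)=0$.

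Let $A$ be the layer's matrix at this point, and put $c_i=\sum_kA_{ik}a_k$. For $u,t\in U$, we have $h^a(u,t)=\nu(\xi_u-\xi_t)$, with $\nu$ as in Lemma 9. Also $\xi_{k,j+R/2}=-\xi_{k,j}$. Therefore
$$T_r(a)=2\sum_{k:\,a_k\ne0}|a_k|^{2r+1}\gamma_{k,r},$$
where $\gamma_{k,r}$ is the average in Lemma 9 with $\alpha=\arg a_k$.

Suppose some $c_i$ is nonzero. For the index $r$ of that lemma, all $\gamma_{k,r}$ lie in one open disc that excludes zero. Their positive combination $T_r(a)$ is then nonzero, a contradiction. Hence every $c_i$ is zero, and $h^a$ vanishes on $U\times U$.

*Part (b).* Lemma 7 gives the FPS claim. Choose $k$ with $|a_k|=1$, and let $u,t$ be independent and uniform in $U$. Their joint distribution of positions is invariant under rotation by $2\pi/R$. The average of $|\cos|$ over $R$ equally spaced angles is at least the average of $\cos^2$, which is $1/2$. Thus
$$\mathbb E\,h_{\{l_k\}}(u,t)\ge\tfrac12\,\mathbb E|\xi_u-\xi_t| .$$
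Since $\mathbb E\,\xi_t=0$, we have $\mathbb E|\xi_u-\xi_t|\ge\mathbb E|\xi_u|\ge1/K$. It follows that $\mathbb E\,d(u,t)\le\mathbb E|\xi_u-\xi_t|+1/K\le2\,\mathbb E|\xi_u-\xi_t|$, which proves (b).

*Part (c).* A uniform query has an endpoint in $L$ with probability at most $2/(R+1)$. Since $h_A\le d\le10$, we get $F(h_A)\le20/(R+1)$. The proof of (b) gives $F(\{l_k\})\ge(R/(R+1))^2/(2K)$. The ratio is at most $40K(R+1)/R^2\le50K/R$. $\square$

### A.3 Continuous embeddings (Theorem 3 and Corollary 4)

*Proof of Theorem 3(a).*

*The instances.* Write $N=2q+m$, and take points $v_1,\dots,v_N\in S^m$ from Gale's lemma. The $q$-th largest of the numbers $\langle\theta,v_b\rangle$ is positive and continuous in $\theta\in S^m$. By compactness, there is $C>0$ such that, for every $\theta$, at least $q$ indices satisfy $C\langle\theta,v_b\rangle\ge2$.

Place block $b$ at $\xi_b(\theta)$, the number $C\langle\theta,v_b\rangle$ clipped to $[-1,1]$. At least $q$ blocks lie at $1$, and at least $q$ lie at $-1$. Fix a small $\eta>0$, and let $w_\theta$ be the weights of Lemma 8(a). Then $w_{-\theta}=w_\theta$.

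*A common center.* Choose a vertex $r_b$ in each block. Let $\lambda_b(\theta)$ be proportional to $(C\langle\theta,v_b\rangle-1)_+$, with sum one. These coefficients are continuous, and $\lambda_b(\theta)>0$ implies $\xi_b(\theta)=1$. Put
$$c(\theta)=\sum_b\lambda_b(\theta)\,y_{w_\theta}(r_b).$$
The Borsuk–Ulam theorem gives $\theta$ with $c(\theta)=c(-\theta)=:c$. Fix this $\theta$.

Because $w_{-\theta}=w_\theta$, the point $c$ is a convex combination of labels of vertices at $1$. It is also a convex combination of labels of vertices at $-1$. Admissibility and (2) give $\|y(u)-c\|\le1-|\xi_u|+\eta$ for every $u$. Hence
$$h(u,t)\le\min\{|\xi_u-\xi_t|,\ 2-|\xi_u|-|\xi_t|\}+2\eta .\tag{3}$$

*Counting.* Set aside $q$ blocks at each endpoint, and call the remaining positions $\xi_1,\dots,\xi_m$. Let
$$\sigma=\sum_i|\xi_i|,\qquad P=\sum_{i<j}|\xi_i-\xi_j|\le(m-1)\sigma .$$
Summed over unordered pairs of blocks, the distances between positions total $D=2q^2+2qm+P$. The minima in (3) total at most $D'=2q(m-\sigma)+P$.

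Put $\kappa=m/(q+m)=2m/(N+m)$. Then
$$\kappa D-D'=2q\sigma-(1-\kappa)P\ge2q\sigma-\frac{q(m-1)}{q+m}\,\sigma\ge0 .$$
With $\Delta=2D/N^2=\mathbb E|\xi_u-\xi_t|$, we obtain $F(h)\le\kappa\Delta+2\eta$. Also $\Delta\ge4q(q+m)/N^2\ge2/N$.

*The benchmark.* Let $l$ be farthest from a start vertex $v$. Both endpoints are occupied, so $d(v,l)\ge1+|\xi_v|$. By (2), $|\xi_l|\ge1-\eta$. By symmetry, assume $\xi_l\ge1-\eta$.

Then $d(l,u)-(1-\xi_u)\in[-\eta,2\eta]$ for every $u$. Thus $F(\{l\})\ge\Delta-3\eta$, while $F(d)\le\Delta+\eta$. Since $\Delta\ge2/N$, both claims follow for small $\eta$. $\square$

*Proof of Theorem 3(b).* Let $T=V\setminus S$ and $M=n-m$. All sums over pairs below are unordered. Define
$$X=\sum_{l\in S,\,t\in T}d(l,t),\qquad Y=\sum_{\{u,t\}\subseteq T}h_S(u,t),\qquad Z=\sum_{\{l,l'\}\subseteq S}d(l,l').$$
ALT is exact when an endpoint is a landmark, so $n^2F(S)/2=X+Y+Z$.

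Fix $l^*\in V$ and $l\in S$. Put $f=d(l^*,\cdot)-d(l^*,l)$ and $g=d(l,\cdot)$, so that $|f|\le g$. For $\theta>0$, let $a$, $b$, and $c$ count the vertices of $T$ with $f>\theta$, $f<-\theta$, and $g>\theta$, respectively. Then $a+b\le c\le M$, and
$$a(M-a)+b(M-b)\le(a+b)M-\frac{(a+b)^2}2\le cM-\frac{c^2}2=\frac{cM}2+\frac{c(M-c)}2 .$$
Integrating over $\theta>0$ gives
$$\sum_{\{u,t\}\subseteq T}|f(u)-f(t)|\le\frac M2\sum_{t\in T}g(t)+\frac12\sum_{\{u,t\}\subseteq T}|g(u)-g(t)| .$$
The left side does not depend on $l$, and the last sum is at most $Y$. Averaging over $l\in S$ bounds the left side by $MX/(2m)+Y/2$.

Pairs that meet $S$ contribute at most $X+Z$ to the total for $l^*$. Therefore
$$\frac{n^2}2F(\{l^*\})\le\Big(1+\frac M{2m}\Big)(X+Y+Z)=\frac{n+m}{2m}\cdot\frac{n^2}2F(S).$$
Finally, the labels $d_w(l,\cdot)$ of a fixed set $S$ are continuous in $w$. With the maximum norm, they form a continuous embedding layer. $\square$

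*Proof of Corollary 4.* Use the instance from Theorem 3(a), with $N=n$ and $\eta<1/5$. Let $T_+$ and $T_-$ contain $q$ vertices at $1$ and $-1$, respectively. By (3), $h\le2\eta$ on pairs from $T_+\cup T_-$.

Perturb the positions so that they are distinct, and recompute the weights by Lemma 8(a). By continuity, a small perturbation leaves $h\le3\eta$ on those pairs. It also leaves $d\le2\eta$ within each cluster and $d\ge1$ between the clusters.

Suppose the source $s$ and target $t$ lie in opposite clusters. Every $v$ in the cluster of $s$ satisfies $d(s,v)+h(v,t)\le5\eta<d(s,t)$. An admissible norm heuristic is consistent, so A* expands all $q$ such vertices. These queries have probability $2q^2/n^2$. The mean number of expansions is therefore at least $2q^3/n^2=(n-m)^3/(4n^2)$.

On the complete graph, $d(u,v)=|\xi_u-\xi_v|+\eta/n$ for $u\ne v$. A first FPS landmark $l$ is thus the leftmost or rightmost vertex, and $h_{\{l\}}(v,t)\ge|\xi_v-\xi_t|$. After $s$ is expanded, the target has priority $d(s,t)$. Every other open vertex $v$ has priority at least
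$$|\xi_s-\xi_v|+\eta/n+|\xi_v-\xi_t|\ge d(s,t).$$
Equality requires $\xi_v$ to lie strictly between $\xi_s$ and $\xi_t$, and then $g(v)<g(t)$. The tie rule removes $t$ next. $\square$

### A.4 Value-continuous embeddings (Theorem 5)

Let $p$ be an odd prime and $\omega=e^{2\pi i/p}$. Let $\mathcal H$ be the set of matrices $H_{j,j'}=\|z_j-z_{j'}\|_\infty$, with $j,j'\in\mathbb Z_p$ and $z_j\in\mathbb R^m$. We may take $z_0=0$, so $\mathcal H$ is closed and semialgebraic of dimension at most $m(p-1)$.

The shift $\tau$ acts on matrices by $(\tau H)_{j+1,j'+1}=H_{j,j'}$. A matrix is circulant when $\tau H=H$.

**Lemma 10 (Invariant heuristics are small).** If $H\in\mathcal H$ is circulant, every entry is at most $mH_{0,1}$.

*Proof.* Let $D$ be the largest entry, and assume $D>0$. Let $r\ge1$ be the least integer with $H_{0,r}=D$. By symmetry, $r\le p/2$.

Assign each of the $p$ arcs $[j,j+r]$ of the cycle to a coordinate in which $z_j$ and $z_{j+r}$ differ by $D$. Every coordinate has range at most $D$. The endpoints of an arc are therefore a global minimum and a global maximum of its coordinate.

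Suppose two distinct arcs assigned to one coordinate share an edge. Then they start at $j$ and $j+e$ for some $0<e<r$. The point $j+e$ is an extreme of that coordinate, and either $j$ or $j+r$ is the opposite extreme. Hence $H_{0,e}=D$ or $H_{0,r-e}=D$, contrary to the choice of $r$.

Each coordinate thus receives at most $p/r$ arcs. It follows that $p\le mp/r$, so $r\le m$. The triangle inequality gives $D\le rH_{0,1}\le mH_{0,1}$. $\square$

**Lemma 11 (Testing invariance with few equations).** Let $J=m(p-1)/2+1$. There is a continuous map $\Psi:\mathbb R^{p\times p}\to\mathbb C^J$ with $\Psi(\tau H)=\omega\Psi(H)$ such that every $H\in\mathcal H$ with $\Psi(H)=0$ is circulant.

*Proof.* For $a\in\{1,\dots,p-1\}$, let $a^*\in\{1,\dots,p-1\}$ be its inverse modulo $p$. For $r\in\mathbb Z_p$, define
$$\Phi_{a,r}(H)=\Big(\sum_jH_{j,j+r}\,\omega^{aj}\Big)^{a^*}.$$
This gives a polynomial map $\Phi$ into $\mathbb C^B$, where $B=p(p-1)$. It satisfies $\Phi(\tau H)=\omega\Phi(H)$, and it vanishes exactly on circulant matrices.

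The set $Y=\Phi(\mathcal H)\setminus\{0\}$ is semialgebraic, of real dimension at most $m(p-1)<2J$. For each $v\in Y$, the matrices $\Pi\in\mathbb C^{J\times B}$ with $\Pi v=0$ form a subspace of real codimension $2J$. The set of such pairs $(v,\Pi)$ therefore has dimension less than $2JB$. Its projection misses some matrix $\Pi$, and we take $\Psi=\Pi\Phi$. $\square$

*Proof of Theorem 5.* By Bertrand's postulate, choose a prime $p\in[\sqrt N,2\sqrt N]$. The hypothesis gives $p\ge75$. Put
$$k=(m+1)(p-1)+2\le2mp\le4m\sqrt N\le4N/75 .$$

*The instances.* Let $X$ be the join of $k+1$ copies of $\mathbb Z_p$. This space is $(k-1)$-connected. A point of $X$ cuts $[0,N]$ into $k+1$ consecutive pieces and gives each piece of positive length a color in $\mathbb Z_p$. The group acts by shifting the colors.

Associate block $b$ with the interval $[b-1,b]$. Let $s_{b,j}$ be the length of color $j$ in this interval; it is continuous on $X$. Define
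$$\xi_b=\sum_j\min\{1,(4s_{b,j}-2)_+\}\,\omega^j,\qquad\lambda_{b,j}=(4s_{b,j}-3)_+,\qquad c_j=\sum_b\lambda_{b,j}.$$
At most one term of $\xi_b$ is nonzero, so $\xi_b$ lies on a segment from $0$ to some $\omega^j$. If $\lambda_{b,j}>0$, then $\xi_b=\omega^j$. All but at most $k$ blocks have a single color $j$, and these have $\lambda_{b,j}=1$. Hence $\sum_jc_j\ge N-k$.

Fix $\eta>0$ and use the weights of Lemma 8(a). Shifting the colors multiplies all positions by $\omega$, so it preserves the weights.

*The test map.* Choose a vertex $r_b$ in each block. Where all $c_j$ are positive, put
$$H_{j,j'}=\frac1{c_jc_{j'}}\sum_{b,b'}\lambda_{b,j}\lambda_{b',j'}\,h(r_b,r_{b'}).$$
This matrix is continuous by value-continuity, and its entries lie in $[0,2+\eta]$. Shifting the colors replaces $H$ by $\tau H$.

Let $\bar c$ be the mean of the $c_j$, and consider the map
$$\Big((c_j-\bar c)_{j\in\mathbb Z_p},\ \ (\min_jc_j)\,\Psi(H)\Big).$$
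We define the second component as zero when $\min_jc_j=0$. The map is continuous because $H$ is bounded. It is equivariant, and its target is the sum of $\mathbb C^J$ and the zero-sum subspace of $\mathbb R^p$. This representation has real dimension $2J+p-1=k$ and no nonzero fixed vector.

Dold's theorem gives a zero. At that point, every $c_j$ is at least $(N-k)/p$, and $\Psi(H)=0$. Since $\lambda_{b,j}\le1$, each root $\omega^j$ carries at least $(N-k)/p$ blocks.

*The layer's value.* Choose a vertex $u_j$ at each root, and put $H^\circ_{j,j'}=h(u_j,u_{j'})$. Then $H^\circ\in\mathcal H$. Since $h$ is a pseudometric with $h\le d$, inequality (2) shows that $H$ and $H^\circ$ differ by at most $2\eta$ in each entry.

Carry out this construction along a sequence $\eta\to0$, and pass to a subsequence on which $H$ converges. The limit $H^*$ lies in $\mathcal H$ and satisfies $\Psi(H^*)=0$. It is circulant by Lemma 11, and $H^*_{0,1}\le|1-\omega|\le2\pi/p$. Lemma 10 therefore bounds the entries of $H^\circ$ by $2\pi m/p+o(1)$.

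Every vertex $u$ is within distance $1-|\xi_u|+\eta$ of some $u_j$. At most $k$ blocks have $|\xi_b|<1$. For small $\eta$ in the subsequence,
$$F(h)\le\frac{2\pi m}p+\frac{2k}N+o(1)\le\frac{(2\pi+8)m}{\sqrt N}+o(1)\le\frac{15m}{\sqrt N}.$$

*The benchmark.* Let $l$ be farthest from a start vertex $v$. Some root is at distance at least $|\xi_v|+\cos(\pi/p)$ from $\xi_v$. By (2), $|\xi_l|\ge\cos(\pi/p)-\eta$.

Let $a,a'$ be roots at angles $\alpha,\alpha'$ from $\xi_l$. Both are within distance $2$ of $\xi_l$, so
$$\big||\xi_l-a|-|\xi_l-a'|\big|\ge\frac{\big||\xi_l-a|^2-|\xi_l-a'|^2\big|}4=\frac{|\xi_l|}2|\cos\alpha-\cos\alpha'|\ge\frac{|\xi_l|}4(\cos\alpha-\cos\alpha')^2 .$$
For independent uniform roots, the last expression has mean $|\xi_l|/4$. Each root carries at least $(N-k)/p$ blocks. Hence, for small $\eta$,
$$F(\{l\})\ge\Big(1-\frac kN\Big)^2\,\frac{\cos(\pi/p)-\eta}4-\eta\ge\frac15 .$$
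Dividing the two bounds proves the theorem. $\square$

### A.5 Fractional selection (Theorem 6)

*Proof of (a).*

*The instances.* Partition the pool indices into groups $C_1,\dots,C_m$ of sizes $s_1,\dots,s_m$. For a large integer $R$, let $U$ be the disjoint union of $U_0,U_1,\dots,U_m$. Take $|U_0|=R^2$ and $|U_j|=R$ for $j\ge1$.

Let $b$ be a probability vector in $\mathbb R^K$. For $k\in C_j$, set $z_k=b_k$ on $U_j$ and $z_k=0$ elsewhere. Apply Lemma 7 with unit weights inside $U$. The weights are continuous in $b$, and $L$ is the FPS pool.

Identify subsets of $L$ with their index sets, and put $g(S)=\sum_j\max_{k\in S\cap C_j}b_k$, with empty maxima equal to zero. Ordered pairs with exactly one endpoint in $U_0$ and the other in $U\setminus U_0$ contribute $2R^3g(S)$. Pairs within $U_0$ contribute zero. All other pairs contribute at most $m^2R^2+20Kn$. Thus, for every $S\subseteq L$,
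$$0\le n^2F(S)-2R^3g(S)\le C_KR^2,\tag{4}$$
where $C_K$ depends only on $K$. Selecting the best index in each group gives $n^2\,\mathrm{OPT}\ge2R^3g(L)$. Also $g(L)\ge1/K$.

*The fixed point.* Put $x_k^*=1-\beta^{1/s_j}$ for $k\in C_j$. By (1), $\sum_kx_k^*=m$. Let $x(b)$ be the layer's output, and define $e_k(b)=(x_k^*-x_k(b))_+$. The map
$$b\mapsto\frac{b+e(b)}{1+\sum_ke_k(b)}$$
sends the simplex continuously to itself. At a fixed point, $e=(\sum_ke_k)\,b$.

If $e\ne0$, then $b_k>0$ implies $x_k<x_k^*$. If $e=0$, then $x\ge x^*$, and the budget forces $x=x^*$. In both cases, $x_k\le x_k^*$ whenever $b_k>0$.

A random set drawn from $x$ therefore misses all indices of $C_j$ with $b_k>0$ with probability at least $(\beta^{1/s_j})^{s_j}=\beta$. Hence $\mathbb E\,g(S)\le(1-\beta)g(L)$. By (4),
$$F(h_x)/\mathrm{OPT}\le1-\beta+KC_K/(2R).$$
Taking $R$ large proves (a). $\square$

*Proof of (b).* We may assume $\delta<1$.

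*A continuous relaxed optimum.* Write $B_k=|d(l_k,u)-d(l_k,t)|$. On the polytope $\mathcal P=\{z\in[0,1]^K:\sum_kz_k=m\}$, define
$$\Lambda_w(z)=\mathbb E_{u,t}\int_0^\infty\min\Big\{1,\sum_{k:\,B_k>\theta}z_k\Big\}\,d\theta .$$
This function is concave in $z$ and jointly continuous in $(w,z)$. It satisfies $\Lambda_w(\mathbf 1_S)=F(S)$.

Let $f_w=\max_kF(\{l_k\})$, which is positive, continuous, and at most $\mathrm{OPT}$. Let $z(w)$ maximize $\Lambda_w(z)-\delta f_w\|z\|_2^2/m$ over $\mathcal P$. The maximizer is unique by strict concavity. It is continuous in $w$ by Berge's maximum theorem. Comparison with an optimal set gives $\Lambda_w(z(w))\ge(1-\delta)\,\mathrm{OPT}$.

*Rescaling.* The remaining argument is that of Filmus et al. Let $\varphi$ be the affine function that agrees with $1-\beta^z$ at $z=1/s$ and $z=1/(s+1)$. It is increasing. Concavity of $1-\beta^z$ gives $\varphi(0)\ge0$ and $\varphi(1/i)\ge1-\beta^{1/i}$ for every integer $i\ge1$.

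The sum $\sum_k\varphi(z_k)$ is constant on $\mathcal P$. Evaluating it at the point with $s_j$ coordinates equal to $1/s_j$ for each $j$ gives $m$, by (1). In particular, $\varphi(m/K)=m/K$. Together with $\varphi(0)\ge0$, this shows that the slope is at most one and $\varphi(1)\le1$. Thus $x_k=\varphi(z_k(w))$ defines a continuous fractional layer.

Let $C$ be a set of $i\ge1$ indices, and put $\sigma=\min\{1,\sum_{k\in C}z_k\}$. The arithmetic–geometric mean inequality and monotonicity of $\varphi$ give
$$1-\prod_{k\in C}(1-x_k)\ge1-\big(1-\varphi(\sigma/i)\big)^i\ge(1-\beta)\,\sigma .$$
For the second inequality, the middle expression is concave in $\sigma\in[0,1]$. It is nonnegative at $0$ and at least $1-\beta$ at $1$.

Apply this bound to $C=\{k:B_k>\theta\}$, integrate over $\theta$, and average over queries. We obtain
$$F(h_x)\ge\rho\,\Lambda_w(z(w))\ge(\rho-\delta)\,\mathrm{OPT}.\qquad\square$$

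**Continuity of entropic continuous greedy.** Let $\tilde F(x)=F(h_x)$. The method starts at $x=0$ and takes $T$ steps of size $1/T$. Each step normalizes the vector $(1-x)\odot\nabla\tilde F(x)$ by its largest entry and applies a continuous entropic oracle.

Before the final iterate, every coordinate of $x$ is below one. Moreover, $\partial_k\tilde F(x)\ge F(\{l_k\})\prod_{j\ne k}(1-x_j)>0$. The normalizing entry is therefore positive, and every step is continuous in $w$.
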